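\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Stat}{\operatorname{Stat}}
\newcommand{\pth}{\operatorname{path}}
\newcommand{\hG}{\widehat{\Gamma}}

\begin{document}

\title{Removing the Client Dimension from the Leading Term of Cascaded Hybrid Optimization for Nonsmooth Nonconvex Models}
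\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cascaded Vertical Federated Learning (VFL), the server trains with gradients while the clients train with loss values. Existing bounds for this design carry the dimension of the zeroth-order block in their leading term. We remove that factor for Lipschitz losses that can be evaluated exactly, assuming neither smoothness nor convexity. Let the clients have $d$ parameters in total, let the Lipschitz constant and the initial gap be constants, and let $\delta\le1$. For an average of $n$ losses, our method finds a $(\delta,\eps)$-Goldstein stationary point in expectation with
$O(\delta^{-1}\eps^{-3})+\tO(nd^{3/2}\delta^{-1}\eps^{-2})$
expected single-sample evaluations. The first term is the rate of fully first-order training, and it contains no dimension and no logarithm. For the weaker, samplewise form of Goldstein stationarity, the factor $n$ disappears. Given a shared sample schedule and occasional synchronous steps, oblivious delays of up to $\tau$ rounds add only $\tO(\tau\sqrt d\,\delta^{-1}\eps^{-2})$. The clients receive only scalars and never compute a derivative. The main idea is to penalize changes in the zeroth-order feedback itself. This penalty only reweights nearby gradients, so it does not bias Goldstein stationarity, and it makes variance reduction possible without smoothness.
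\end{abstract}

\section{Introduction}

Vertical Federated Learning (VFL) trains one model on features held by different parties. Each client maps its features to an embedding, and a server that holds the labels turns the embeddings into a prediction~\cite{fdml,vafl}. With first-order optimization (FOO), the server returns derivatives and every client backpropagates. With zeroth-order optimization (ZOO), loss values suffice, but training slows down as the number of parameters grows.

Wang et al.~\cite{cascade} combined the two in a cascade, with FOO on the server and ZOO on the clients. For smooth losses they bound the mean squared gradient norm after $T$ rounds by $O(d_*/\sqrt T)$, where $d_*$ is the size of the largest client. The size of the server has left the bound, but the size of the clients remains, and they list this as a limitation inherited from ZOO. Their analysis also leaves out non-differentiable clients, which are one of the main reasons for using ZOO. Even a single ReLU layer violates the smoothness assumption.

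For nonsmooth nonconvex losses, the standard target is a $(\delta,\eps)$-Goldstein stationary point: a point for which some convex combination of gradients within distance $\delta$ has norm at most $\eps$. FOO finds one with $O(\delta^{-1}\eps^{-3})$ stochastic gradients~\cite{cmo}. ZOO in dimension $d$ finds one with $O(d\delta^{-1}\eps^{-3})$ loss values~\cite{ks}, and a cascade of these two methods inherits the factor $d$ from its clients. This leads to the question: \textit{Can clients that see only scalar feedback be trained at the first-order rate, even when the model is neither smooth nor convex?}

We prove that they can, up to a term of lower order in $1/\eps$. Our contributions are the following.
\begin{itemize}
\item We introduce \emph{feedback anchoring}, a penalty on the change in the two-point loss differences that ZOO sends to the clients. The gradient of the penalized objective is still an average of gradients of the original losses. Descending this objective keeps the feedback stable enough for the clients to reuse old information.
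\item For Lipschitz losses with exact evaluations, we prove that the leading term of the complexity is free of the server dimension, the client dimension and the delay (Theorem~\ref{thm:main} and Table~\ref{tab:rates}). The lower-order term has a factor $n$ for the usual Goldstein criterion. It has no such factor for the weaker samplewise criterion of Section~\ref{sec:problem}.
\item The method keeps the division of labor of the cascade. Clients hold their own parameters and perturbations, run only forward passes, and receive only scalars. Each party stores logarithmically many vectors of its own model's size. Unlike~\cite{cascade}, we require a shared sample schedule and some synchronous steps.
\end{itemize}

\begin{table}[h]
\centering
\caption{Single-sample evaluations for Lipschitz nonconvex losses (constant Lipschitz bound and initial gap, $\delta\le 1$)}
\label{tab:rates}
\begin{tabular}{llll}
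\toprule
Method & Access to the $d$ client parameters & Criterion & Cost\\
\midrule
Cutkosky et al.~\cite{cmo} & gradients & Goldstein & $O(\delta^{-1}\eps^{-3})$\\
Kornowski and Shamir~\cite{ks} & values & Goldstein & $O(d\,\delta^{-1}\eps^{-3})$\\
This paper & values, delay $\tau$ & Goldstein & $O(\delta^{-1}\eps^{-3})+\tO((nd^{3/2}+\tau\sqrt d)\,\delta^{-1}\eps^{-2})$\\
This paper & values, delay $\tau$ & samplewise & $O(\delta^{-1}\eps^{-3})+\tO((d^{3/2}+\tau\sqrt d)\,\delta^{-1}\eps^{-2})$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Justification of the Application Scenario:}
As in~\cite{cascade}, we have in mind a large server and much smaller clients. Every loss evaluation then needs a pass through the large model, so the number of evaluations is the natural cost. We allow any server dimension, which rules out applying a low-dimensional method to the whole model.

\section{Related Work}

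We group earlier work by the requirement that it addresses.

\textbf{Model Applicability.}
Zhang et al.~\cite{zhang20} gave the first dimension-free complexity bounds for Goldstein's criterion~\cite{goldstein}. Davis et al.~\cite{davis} obtained the rate $\tO(\delta^{-1}\eps^{-3})$ with a standard exact gradient oracle. They also gave a cutting-plane variant that uses $\tO(d\delta^{-1}\eps^{-2})$ gradients when the \emph{total} dimension is $d$. Cutkosky et al.~\cite{cmo} reached $O(\delta^{-1}\eps^{-3})$ with stochastic gradients through their online-to-nonconvex conversion, which our server uses. Kornowski~\cite{kornowski} proved that the first-order rate is tight for zero-respecting algorithms, even with exact gradients. With loss values alone, the bound went from $O(d^{3/2}\delta^{-1}\eps^{-4})$~\cite{lin} to $O(d^{3/2}\delta^{-1}\eps^{-3})$~\cite{chen} and then to $O(d\delta^{-1}\eps^{-3})$~\cite{ks}. The last result is the closest to ours. From it and from~\cite{shamir} we take the use of concentration to bound symmetric differences.

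\textbf{Privacy.}
Scalar feedback was adopted in VFL so that clients would not receive gradients~\cite{cascade}. Later work moves the zeroth-order step to the embedding layer, which requires the clients to backpropagate~\cite{czofo}, or adds calibrated noise to the scalars~\cite{dpzv}. We study the cost of optimization through the scalar interface and do not add noise for privacy.

\textbf{Computational Efficiency.}
Asynchronous VFL has been analyzed for smooth losses under bounded delays~\cite{fdml,vafl,cascade}. The fact that smoothness pushes delays into lower-order terms goes back to Agarwal and Duchi~\cite{ad}. We use this principle after smoothing in the client block. Outside VFL, methods that mix gradients and values have been studied under convexity and smoothness assumptions~\cite{gladin,dorn}. For Lipschitz convex functions with exact values, a factor of nearly $d$ is unavoidable when $d\ge\eps^{-2}$~\cite{zhang26}. Our gain is in the opposite regime.

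\textbf{Communication Efficiency.}
Recursive gradient estimators save queries by estimating differences between nearby points~\cite{spider}. We use a nested, binary-tree form of this device, in the spirit of~\cite{snvrg,arora}. Those analyses rely on smoothness, and Chen et al.~\cite{chen} rely on the dimension-dependent smoothness of a randomized approximation. Penalizing the change in a network's outputs is a known training technique~\cite{benjamin}. To our knowledge, it has not been used to preserve Goldstein stationarity while controlling the variance of a recursive estimator.

\section{Method}

\subsection{Problem Definition}\label{sec:problem}

The server has parameters $x\in\RR^{d_0}$. The $M$ clients have parameters $y=(y^{(1)},\dots,y^{(M)})\in\RR^d$, where $d\ge1$. Write $z=(x,y)$. The objective is
\[
f(z)=\frac1n\sum_{i=1}^n f_i(z),\qquad
f_i(z)=\mathcal L_i\bigl(x,c_{i,1}(y^{(1)}),\dots,c_{i,M}(y^{(M)})\bigr).
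\]
Here $c_{i,m}$ is the embedding of sample $i$ by client $m$, and $\mathcal L_i$ includes the server model and the label. One \emph{evaluation} returns $f_i(z)$ and, if requested, $\nabla_x f_i(z)$. Gradients will be requested only at random points where $f_i$ is almost surely differentiable. No derivative with respect to $y$ is available.

For a Lipschitz function $g$, the Goldstein subdifferential $\partial_\delta g(z)$ is the convex hull of the Clarke subgradients of $g$ in the closed ball of radius $\delta$ around $z$. It is compact and contains every gradient in that ball.

Fix a partition of the samples into groups of size at most $b$. Let $I$ be the group that contains a uniformly random sample, and let $f_I$ be the mean loss of that group. Then $f=\E_I f_I$. We measure stationarity by
\begin{equation}\label{eq:stat}
\Stat_\delta(z)=\min\bigl\{\norm{\E_I g_I}:\ g_I\in\partial_\delta f_I(z)\text{ for every group }I\bigr\}.
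\end{equation}
Two partitions matter most.
\begin{itemize}
\item With one group ($b=n$), \eqref{eq:stat} is the usual \emph{Goldstein criterion} $\operatorname{dist}(0,\partial_\delta f(z))$.
\item With singletons ($b=1$), it is the \emph{samplewise criterion} $\operatorname{dist}(0,\frac1n\sum_i\partial_\delta f_i(z))$. This is weaker, because different samples may use different nearby points. At $\delta=0$ it uses the average of the Clarke subdifferentials, a set that arises in the asymptotic theory of nonsmooth SGD~\cite{bolte}.
\end{itemize}

We state the method for $1$-Lipschitz losses and $\delta=1$. For $G$-Lipschitz losses and general $\delta$, it is applied to $f_i(\delta z)/(G\delta)$.

\subsection{Cascaded Hybrid Optimization with Feedback Anchoring}

Given an accuracy $\eps\in(0,1/2]$, set
\begin{equation}\label{eq:par1}
\Lambda=\lceil4\ln(2d/\eps)\rceil,\qquad \rho=\frac1{8\sqrt{d\Lambda}},\qquad \mu=\frac{\eps}{\sqrt d},\qquad \phi(s)=\sqrt{1+s^2}-1 .
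\end{equation}
A \emph{probe} consists of a uniform sample $i$, its group $I$, and independent standard Gaussian vectors $\xi\in\RR^{d_0}$ and $u,v,e\in\RR^d$. The server draws $\xi$, and each client draws its own coordinates of $u,v,e$. Define
\begin{equation}\label{eq:r}
U^\pm=\Bigl(\frac{\rho\,\xi}{\sqrt{d_0}},\ \rho(v\pm u)\Bigr),\qquad
r_z=\frac{f_I(z+U^+)-f_I(z+U^-)}{2\rho}.
\end{equation}
Thus $r_z$ is the ordinary two-point feedback in direction $u$, taken at a randomly shifted copy of $z$. The change in feedback between two points is measured by
\[
P(z,a)=\E\,\phi(r_z-r_a),
\]
where both terms use the same probe. For a list $A$ of at most $\Lambda$ points, called \emph{anchors}, the parties descend
\begin{equation}\label{eq:Psi}
\Psi_A(z)=F(z)+\frac{\rho}{\Lambda}\sum_{a\in A}P(z,a),\qquad F(z)=\E f(z+U^+).
\end{equation}

Training runs in epochs $j=0,\dots,J-1$. Epoch $j$ starts at $z_j=(x_j,y_j)$ and uses the anchors
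\begin{equation}\label{eq:anchors}
A_j=\bigl(z_{2^k\lfloor j/2^k\rfloor}\bigr)_{k=0}^{K-1}.
\end{equation}
So the anchor at level $k$ is renewed every $2^k$ epochs. We call $j$ a \emph{root} if $2^K$ divides $j$. For any other $j$, let $2^{k(j)}$ be the largest power of two dividing $j$, and put $\pi(j)=j-2^{k(j)}$. Let $A_j^+$ be the part of $A_j$ with levels $k>k(j)$. The depth $K$ and the remaining parameters are given in Section~\ref{sec:alg}.

\subsubsection{Client Update with ZOO}
Write $r_a(v)$ to display the dependence on $v$, and let
\[
r'_a=\frac{r_a(v+\mu e)-r_a(v-\mu e)}{2\mu}.
\]
The clients estimate $\nabla_y\Psi_A(z)$ through
\begin{equation}\label{eq:Z}
Z(z;A)=r_z\,u+\frac1\Lambda\sum_{a\in A}\Bigl[\phi(r_z-r_a)\,v+\phi'(r_z-r_a)\,r'_a\,e\Bigr].
\end{equation}
This vector is a linear combination of $u$, $v$ and $e$, and so is a difference of two such vectors on one probe. The server computes the three coefficients from loss values and broadcasts them.

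The clients maintain an estimate $\hG_j$, each holding its own coordinates. It is computed from fresh independent probes as follows.
\begin{itemize}
\item If $j$ is a root, $\hG_j$ is the average of $\lceil d/\eps^2\rceil$ copies of $r_{z_j}u$, with the single loss $f_i$ in place of $f_I$ in \eqref{eq:r}.
\item Otherwise,
\begin{equation}\label{eq:tracker}
\hG_j=\hG_{\pi(j)}+\text{the average of $B2^{k(j)}$ copies of }\bigl[Z(z_j;A_j^+)-Z(z_{\pi(j)};A_j^+)\bigr].
\end{equation}
\end{itemize}
The clients move once, at the end of the epoch:
\begin{equation}\label{eq:client}
y_{j+1}=y_j-\rho\eps\,\hG_j/\|\hG_j\|.
\end{equation}
They stay in place if $\hG_j=0$. Computing the norm takes one scalar from each client.

\subsubsection{Server Update with FOO}
Each epoch contains $H$ server rounds. In round $t$ of epoch $j$, the server holds a point $x^t$ and an increment $q_t$ of norm at most $h=\rho\eps/H$. It draws $s_t$ uniformly from $[0,1]$ and sets $\bar x^t=x^t+s_tq_t$ and $\bar z^t=(\bar x^t,y_j)$. Define the scalar weight
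\begin{equation}\label{eq:omega}
\omega(z;A)=\frac1\Lambda\sum_{a\in A}\phi'(r_z-r_a).
\end{equation}
The server's gradient estimate is
\begin{equation}\label{eq:g}
g_t=\underbrace{\nabla_xf_{i_t}\bigl((\bar x^t,\tilde y^t)+U_t^+\bigr)}_{\text{ordinary term}}
+\underbrace{\frac{\chi_t}{p}\,\omega(\bar z^t;A_j)\,\nabla_xf_i(\bar z^t+U^+)}_{\text{correction}} .
\end{equation}
The two terms use independent fresh probes. The vector $\tilde y^t$ is the possibly stale client parameter, and $\chi_t$ is an independent Bernoulli variable with mean $p$. The correction is evaluated only when $\chi_t=1$. With $\Pi_h$ denoting projection onto the ball of radius $h$, the update is that of~\cite{cmo}:
\begin{equation}\label{eq:server}
x^{t+1}=x^t+q_t,\qquad q_{t+1}=\Pi_h(q_t-h\eps\,g_t).
\end{equation}

\subsection{Asynchronous Updates}

The indices $i_t$ form an i.i.d.\ schedule known to all parties. A client can therefore compute its embedding for the ordinary term of round $t$ in advance, with the parameter it held in round $\max\{t-\tau_{t,m},0\}$. These parameters form $\tilde y^t$. Each such embedding has its own perturbation, is used once, and needs no reply. The probes for $\hG_j$ and for the corrections are synchronous: they use exactly the parameters stated above.

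\subsection{Algorithm}\label{sec:alg}

The inputs are $\eps$, an integer delay bound $\tau\ge0$, a number $R\ge1+f(z_0)-\inf f$, and a number $\kappa\in(0,1]$ that sets the frequency of corrections. With a sufficiently large absolute constant $C_1\ge1$, put
\begin{equation}\label{eq:par2}
\begin{gathered}
H=\max\{\tau,\lceil\rho/\eps\rceil\},\qquad N=\Bigl\lfloor\frac1{4\rho\eps}\Bigr\rfloor,\qquad S=\lceil R/\eps\rceil,\qquad J=SN,\\
B=\lceil C_1d\Lambda^4\rceil,\qquad p=\frac{\kappa}{b\Lambda},\qquad
K=\max\Bigl\{0,\Bigl\lfloor\log_2\frac{p}{C_1\Lambda^2\eps^2}\Bigr\rfloor\Bigr\}.
\end{gathered}
\end{equation}
Since $2^K\le\eps^{-2}$, we have $K+1\le\Lambda$. The epochs are divided into $S$ \emph{phases} of $N$ consecutive epochs each.

\begin{algorithm}[h]
\caption{Cascaded Hybrid Optimization with Feedback Anchoring}\label{alg}
\begin{algorithmic}[1]
\FOR{$j=0,\dots,J-1$}
\STATE \textbf{All parties} update their parts of the anchors by \eqref{eq:anchors}.
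\STATE \textbf{Clients} form $\hG_j$ from the scalars returned by the server (ZOO).
\STATE If $N$ divides $j$, the \textbf{server} resets its increment to $0$.
\FOR{each of the $H$ rounds $t$ of the epoch}
\STATE The \textbf{server} computes \eqref{eq:g} and applies \eqref{eq:server} (FOO).
\ENDFOR
\STATE \textbf{Clients} apply \eqref{eq:client}. The current server point becomes $x_{j+1}$.
\ENDFOR
\STATE Return the starting point $\hat z$ of a uniformly random phase.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

\subsection{Theoretical Difficulty}

Estimating the client gradient to accuracy $\eps$ from scratch takes about $d/\eps^2$ probes. Doing so in each of the $R/\eps$ phases gives the known cost $Rd/\eps^3$. To do better, the clients must reuse old estimates. For a nonsmooth loss, however, the feedback can change completely within one phase, so the distance moved says little about whether an old estimate is still accurate.

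We instead bound the change in feedback by the \emph{decrease of the objective}, which is at most $R$ over the whole run. Three facts make this work.

First, the penalty does not spoil the target. Lemma~\ref{lem:weight} shows that
\[
\nabla\Psi_A(z)=\E\bigl[(1+\omega(z;A))\,\nabla f_I(z+U^+)\bigr],
\]
where $1+\omega$ is a probability density for every group, however far away the anchors are. A Euclidean proximal term would not have this property.

Second, Gaussian integration by parts moves the derivative in $\nabla_y\Psi_A(z)$ from the current point to the anchors. The client gradient then depends on $z$ only through the values $r_z$, which are the quantities that the penalty controls.

Third, renewing an anchor removes its accumulated penalty from $\Psi_A$. In the telescoping sum, these drops pay for the variance of both the client estimate and the server correction.

\subsection{Assumptions}

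The first two assumptions are standard in nonsmooth nonconvex optimization~\cite{zhang20,davis}. The last two describe the protocol.

\begin{assumption}[Finite Initial Gap]\label{as:gap}
$f(z_0)-\inf f\le\Delta$ for a known $\Delta$.
\end{assumption}

\begin{assumption}[Lipschitz Losses]
Every $f_i$ is $G$-Lipschitz on $\RR^{d_0+d}$, for a known $G$.
\end{assumption}

\begin{assumption}[Exact Evaluations]
Any sample can be evaluated repeatedly. The returned loss is exact, and so is the server gradient wherever $f_i$ is differentiable.
\end{assumption}

\begin{assumption}[Bounded Oblivious Delay]\label{as:delay}
The delays satisfy $0\le\tau_{t,m}\le\tau$ and are independent of the random choices of the algorithm.
\end{assumption}

\subsection{Theorems}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:gap}--\ref{as:delay} hold. Let $\delta>0$, $\eps\in(0,1/2]$, $\kappa\in(0,1]$ and $R=1+\Delta/(G\delta)$. For any partition into groups of size at most $b$, the output of Algorithm~\ref{alg} satisfies
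\[
\E\,\Stat_\delta(\hat z)\le CG\eps .
\]
The number $T$ of rounds, each with one ordinary evaluation, and the expected number $Q$ of all other evaluations satisfy
\[
T\le\frac{R}{2\eps^3}+\frac{4R(\tau+1)\sqrt{d\Lambda}}{\eps^2},
\qquad
Q\le3\kappa T+\frac{CR\,b\,d^{3/2}\Lambda^7}{\kappa\,\eps^2}.
\]
Here $C$ is an absolute constant and $\Lambda=\lceil4\ln(2d/\eps)\rceil$.
\end{theorem}

The proof is in the Appendix. Taking $\kappa=1$ and dividing $\eps$ by a constant gives the following statement, in which $\tO$ hides powers of $\ln(2d/\eps)$ only.

\begin{corollary}\label{cor:main}
Under the same assumptions, $\E\,\Stat_\delta(\hat z)\le G\eps$ is achieved with
\[
O\Bigl(\frac{R}{\eps^3}\Bigr)+\tO\Bigl(\frac{R\,(b\,d^{3/2}+\tau\sqrt d)}{\eps^2}\Bigr)
\]
expected evaluations. One takes $b=n$ for the Goldstein criterion and $b=1$ for the samplewise criterion.
\end{corollary}

\begin{remark}
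For $\Delta\ge G\delta$, the first term equals, up to an absolute constant, the bound of~\cite{cmo} for training with all gradients and no delay. This is the rate shown to be tight for zero-respecting first-order algorithms in~\cite{kornowski}. The two criteria coincide when $n=1$, so this benchmark applies to both. The first term dominates once $1/\eps$ exceeds $bd^{3/2}+\tau\sqrt d$ by a polylogarithmic factor.
\end{remark}

\begin{remark}
Only the evaluations counted by $Q$ are synchronous. The parameters give $T\ge R/(8\eps^3)$. With $\kappa=\sqrt\eps$ and fixed $b,d,\tau$, we therefore have $Q/T\to0$ as $\eps\to0$.
\end{remark}

The smooth setting of~\cite{cascade} is covered with no dependence on $n$, provided that the gradients are bounded in all blocks.

\begin{corollary}
Suppose in addition that every $\nabla f_i$ is $L$-Lipschitz. Then $\E\norm{\nabla f(\hat z)}\le2G\eps$ is achieved with
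\[
\Bigl(1+\frac{L\Delta}{G^2\eps}\Bigr)\Bigl[O(\eps^{-3})+\tO\bigl((d^{3/2}+\tau\sqrt d)\,\eps^{-2}\bigr)\Bigr]
\]
expected evaluations. In particular, the $\eps^{-4}$ term contains neither $d$ nor $\tau$.
\end{corollary}

\begin{proof}
Every element of $\partial_\delta f_i(z)$ is within $L\delta$ of $\nabla f_i(z)$. Apply Corollary~\ref{cor:main} with $b=1$ and $\delta=G\eps/L$.
\end{proof}

The theorem also says something about ZOO without a server model.

\begin{corollary}
Let $f:\RR^d\to\RR$ be $G$-Lipschitz, with $f(z_0)-\inf f\le\Delta$. A point with $\E\operatorname{dist}(0,\partial_\delta f(\hat z))\le G\eps$ can be found from $\tO(Rd^{3/2}\eps^{-2})$ exact function values, storing $\tO(d)$ real numbers.
\end{corollary}

\begin{proof}
Take $n=b=\kappa=1$ and $\tau=0$, and add a dummy server coordinate on which $f$ does not depend. Every $g_t$ is then zero and needs no evaluation. Only the probes for $\hG_j$ remain, and the Appendix bounds their cost by the second term in the bound on $Q$. The method stores the anchors, the estimates at $j,\pi(j),\pi^2(j),\dots$ back to the root, and the output, whose phase can be drawn in advance.
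\end{proof}

For exact values, this improves on the $O(Rd\eps^{-3})$ bound of~\cite{ks} when $\eps$ is below $d^{-1/2}$ by a polylogarithmic factor.

\section{Limitations and Discussions}

\textbf{The lower-order term.}
We do not prove that this term is optimal. Up to logarithms, our bound improves on $Rd/\eps^3$ only when $b\sqrt d<1/\eps$. For the usual Goldstein criterion this is a high-accuracy regime, since $b=n$. We have not optimized the logarithmic factors, and we report no experiments.

\textbf{The model.}
Global Lipschitz continuity is an idealization for neural networks, and it excludes discontinuous clients such as decision trees. Our asynchrony is also more restricted than that of~\cite{cascade}, where clients choose samples independently and the server reuses stored embeddings. Here each evaluation uses one new embedding from every client.

\textbf{Security.}
A client sends embeddings, together with one squared norm per epoch. It receives at most three scalars per probe and one norm per epoch. Parameter vectors, perturbation directions and gradient vectors are never transmitted. This describes the interface and is not a privacy guarantee. The scalars depend on the labels, and the clients use them to estimate their own gradients.

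\section{Conclusions}

For Lipschitz losses with exact evaluations, a first-order server and zeroth-order clients can be trained with the same leading complexity as a fully first-order model. In our protocol, the client dimension and the delay affect only a term of order $\eps^{-2}$, up to logarithms. The proof uses a freedom in Goldstein's definition: any weighting of nearby gradients is a valid certificate. Feedback anchoring chooses the weighting so that zeroth-order information stays useful over many steps.

\appendices
\section{Convergence Analysis}

\subsection{Notation}

By rescaling, we assume $G=\delta=1$. We condition on the delays throughout. The letter $C$ denotes absolute constants that may change from line to line. They do not depend on $C_1$, except in the final count of evaluations.

\begin{center}
\begin{tabular}{ll}
\toprule
$\Psi_j=\Psi_{A_j}$ & objective of epoch $j$\\
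$\gamma_t=(\gamma_t^x,\gamma_t^y)=\nabla\Psi_j(\bar z^t)$ & its gradient in round $t$ of that epoch\\
$\Gamma_j$ & mean of $Z(z_j;A_j)$ over a fresh probe\\
$E_j=\hG_j-\Gamma_j$ & error of the client estimate\\
$P_j=P(z_j,z_{\pi(j)})$ & change in feedback, for a non-root $j$\\
$\mathcal P=\sum_{j<J,\ j\text{ non-root}}\E P_j$ & total expected change\\
$\pth(j)$ & the indices $j,\pi(j),\pi^2(j),\dots$ that precede the first root\\
\bottomrule
\end{tabular}
\end{center}

The quantity $\mathcal P$ is finite because all steps have bounded length. From \eqref{eq:par2},
\begin{equation}\label{eq:rel}
hH=\rho\eps,\qquad \tfrac18\le N\rho\eps\le\tfrac14,\qquad NH\eps^2\ge\tfrac18 .
\end{equation}
The function $\phi$ is even and nonnegative, and $\phi(0)=\phi'(0)=0$. Both $\phi$ and $\phi'$ are $1$-Lipschitz, and
\begin{equation}\label{eq:phi}
|\phi'(s)|\le\min\{1,|s|\},\qquad \min\{1,s^2\}\le3\phi(s),\qquad s^2\le(2+|s|)\,\phi(s).
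\end{equation}
By \eqref{eq:r}, $r_z$ is odd in $u$. It is $1$-Lipschitz in each of $u$ and $v$, and $(1/\rho)$-Lipschitz in $z$.

\subsection{Lemmas}

We first collect standard facts about Gaussian vectors.

\begin{lemma}\label{lem:gauss}
Let $u$ be a standard Gaussian vector in $\RR^d$, and let $g:\RR^d\to\RR$ be $\ell$-Lipschitz.
\begin{enumerate}
\item[(a)] $\E[g(u)u]=\E\nabla g(u)$.
\item[(b)] $\PP(g(u)-\E g(u)>s)\le\exp(-s^2/(2\ell^2))$ for $s>0$.
\item[(c)] If $g$ is odd, then $\E[g(u)^2\norm u^2]\le C\ell^2d$.
\item[(d)] If $\psi$ is a measurable vector-valued function with $\norm\psi\le1$, then $\norm{\E\psi(u+c)-\E\psi(u)}\le\norm c$ for every $c\in\RR^d$.
\end{enumerate}
\end{lemma}

Part (a) is integration by parts, and (b) is Gaussian concentration~\cite[Theorem~5.6]{blm}. For (c), an odd function has mean zero, so (b) gives $\E g^4\le C\ell^4$, and Cauchy--Schwarz applies. Part (d) is Pinsker's inequality for two Gaussians with relative entropy $\norm c^2/2$.

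\begin{lemma}[The penalty reweights gradients]\label{lem:weight}
Let $A$ contain at most $\Lambda$ anchors. Then $\Psi_A$ is Lipschitz and differentiable, and
\begin{equation}\label{eq:weight}
\nabla\Psi_A(z)=\E\bigl[(1+\omega(z;A))\nabla f_I(z+U^+)\bigr].
\end{equation}
Moreover, $|\omega(z;A)|\le1$, and $\omega(z;A)$ is odd in $u$.
\end{lemma}

\begin{proof}
Each of $U^+$ and $U^-$ has a density. By Rademacher's theorem, the integrands in \eqref{eq:Psi} are almost surely differentiable at any given $z$. They are uniformly Lipschitz in $z$, so dominated convergence allows us to differentiate under the expectation. This gives
\[
\nabla\Psi_A(z)=\E\nabla f_I(z+U^+)+\tfrac12\E\bigl[\omega(z;A)\bigl(\nabla f_I(z+U^+)-\nabla f_I(z+U^-)\bigr)\bigr].
\]
Since $\phi'$ is odd and bounded by $1$, the two claims about $\omega$ follow from \eqref{eq:omega}. The substitution $u\mapsto-u$ exchanges $U^+$ with $U^-$ and changes the sign of $\omega$. This proves \eqref{eq:weight}.
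\end{proof}

\begin{lemma}[The client gradient from loss values]\label{lem:value}
Let $A$ contain at most $\Lambda$ anchors. For all $z,z'$,
\begin{align}
\norm{\nabla_y\Psi_A(z)-\nabla_y\Psi_A(z')}&\le3\norm{z-z'}/\rho,\label{eq:lip}\\
\norm{\E Z(z;A)-\nabla_y\Psi_A(z)}&\le3\eps,\label{eq:bias}\\
\E\norm{Z(z;A)-Z(z';A)}^2&\le C\bigl(d\Lambda^2P(z,z')+\eps^4\bigr).\label{eq:var}
\end{align}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:gauss}(a) in the variable $u$ gives $\nabla_yF(z)=\E[r_zu]$. The feedback $r_z$ depends on $y$ and $v$ only through $y+\rho v$. Hence $\rho\nabla_yr_z=\nabla_vr_z$ almost surely, and
\[
\rho\nabla_yP(z,a)=\E[\phi'(r_z-r_a)\nabla_vr_z]
=\E\bigl[\nabla_v\bigl(\phi(r_z-r_a)\bigr)+\phi'(r_z-r_a)\nabla_vr_a\bigr].
\]
Applying Lemma~\ref{lem:gauss}(a) in the variable $v$, we obtain
\begin{equation}\label{eq:value}
\nabla_y\Psi_A(z)=\E\Bigl[r_zu+\frac1\Lambda\sum_{a\in A}\bigl(\phi(r_z-r_a)v+\phi'(r_z-r_a)\nabla_vr_a\bigr)\Bigr].
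\end{equation}

\emph{Proof of \eqref{eq:lip}.}
When $z$ is replaced by $z'$, each of $r_z$, $\phi(r_z-r_a)$ and $\phi'(r_z-r_a)$ changes by at most $\norm{z-z'}/\rho$. Take the inner product of \eqref{eq:value} with a fixed unit vector $\theta$. The claim follows from $\E|\ip u\theta|\le1$, $\E|\ip v\theta|\le1$ and $\norm{\nabla_vr_a}\le1$.

\emph{Proof of \eqref{eq:bias}.}
Only the last terms of \eqref{eq:Z} and \eqref{eq:value} differ. Fix $a,I,\xi,u$, and write $\psi(v)=\phi'(r_z(v)-r_a(v))$. This function is $2$-Lipschitz and bounded by $1$. Lemma~\ref{lem:gauss}(a) and the symmetry of $e$ give $\E_e[r'_ae]=\E_e\nabla_vr_a(v+\mu e)$. For fixed $e$,
\begin{align*}
\norm{\E_v[\psi(v)\nabla_vr_a(v+\mu e)]-\E_v[\psi(v+\mu e)\nabla_vr_a(v+\mu e)]}&\le2\mu\norm e,\\
\norm{\E_v[\psi(v+\mu e)\nabla_vr_a(v+\mu e)]-\E_v[\psi(v)\nabla_vr_a(v)]}&\le\mu\norm e,
\end{align*}
where the second line is Lemma~\ref{lem:gauss}(d). Averaging over $e$ and over the anchors bounds the bias by $3\mu\sqrt d=3\eps$.

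\emph{Proof of \eqref{eq:var}.}
Let $D=r_z-r_{z'}$. From \eqref{eq:Z},
\begin{equation}\label{eq:split}
\norm{Z(z;A)-Z(z';A)}\le|D|(\norm u+\norm v)+\min\{2,|D|\}\,\frac1\Lambda\sum_{a\in A}|r'_a|\norm e .
\end{equation}
The variable $D$ does not depend on $e$, while $r'_a$ is odd and $1$-Lipschitz in $e$. By Lemma~\ref{lem:gauss}(c) and \eqref{eq:phi}, the second term of \eqref{eq:split} has second moment at most $Cd\,\E\min\{1,D^2\}\le Cd\,P(z,z')$.

For the first term, consider the event
\[
\mathcal E=\bigl\{|D|\le4\sqrt\Lambda,\ \norm u\le3\sqrt{d\Lambda},\ \norm v\le3\sqrt{d\Lambda}\bigr\}.
\]
Since $D$ is odd and $2$-Lipschitz in $u$, Lemma~\ref{lem:gauss}(b) gives $\E D^8\le C$ and $\PP(\mathcal E^c)\le4\exp(-2\Lambda)$. On $\mathcal E$, \eqref{eq:phi} gives
\[
D^2(\norm u+\norm v)^2\le36d\Lambda(2+4\sqrt\Lambda)\,\phi(D).
\]
By H\"older's inequality, the expectation of the left side over $\mathcal E^c$ is at most
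\[
(\E D^8)^{1/4}\bigl(\E(\norm u+\norm v)^8\bigr)^{1/4}\,\PP(\mathcal E^c)^{1/2}\le Cd\exp(-\Lambda)\le C\eps^4 .
\]
Adding these bounds proves \eqref{eq:var}.
\end{proof}

\begin{lemma}[The anchor schedule]\label{lem:tree}
The following statements hold.
\begin{enumerate}
\item[(a)] For a non-root $j$ and any probe, $Z(z_j;A_j)=Z(z_j;A_j^+)$ and $Z(z_{\pi(j)};A_{\pi(j)})=Z(z_{\pi(j)};A_j^+)$. For a root $j$, $Z(z_j;A_j)=r_{z_j}u$.
\item[(b)] For $1\le j<J$, the difference $\Psi_{j-1}(z_j)-\Psi_j(z_j)$ is nonnegative. If $j$ is not a root, it is at least $\rho P_j/\Lambda$.
\item[(c)] The set $\pth(j)$ has at most $K$ elements. A non-root $l$ belongs to $\pth(j)$ for at most $2^{k(l)}$ values of $j$. Every anchor in $A_j$ is some $z_l$, where $l$ is in $\pth(j)$ or is the root at which that path ends.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\pi$ clears the lowest nonzero binary digit. The index of the level-$k$ anchor is obtained from $j$ by clearing its lowest $k$ digits.

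(a) The lists $A_j$ and $A_{\pi(j)}$ agree above level $k(j)$. Their remaining anchors equal $z_j$ and $z_{\pi(j)}$, respectively. An anchor equal to the evaluation point contributes nothing to \eqref{eq:Z}, because $\phi(0)=\phi'(0)=0$. At a root, all anchors equal $z_j$.

(b) In passing from $A_{j-1}$ to $A_j$, each anchor either stays or is replaced by $z_j$. A replacement turns a nonnegative penalty at $z_j$ into zero. For a non-root $j$, the anchor replaced at level $k(j)$ is $z_{\pi(j)}$.

(c) The path clears the nonzero digits among the lowest $K$ digits of $j$, from the lowest upward. This gives the first and third claims. If $l\in\pth(j)$, then $l\le j<l+2^{k(l)}$, which gives the second.
\end{proof}

\subsection{Bound the Client Update}

We first bound the estimation errors in terms of $\mathcal P$. At a root, the single-sample estimator has mean $\nabla_yF(z_j)=\Gamma_j$, and Lemma~\ref{lem:gauss}(c) gives $\E\norm{E_j}^2\le C\eps^2$.

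At a non-root $l$, Lemma~\ref{lem:tree}(a) shows that the average in \eqref{eq:tracker} has conditional mean $\Gamma_l-\Gamma_{\pi(l)}$. Its probes are fresh and independent, so \eqref{eq:var} gives
\[
\E\norm{E_l-E_{\pi(l)}}^2\le\frac{C(d\Lambda^2\,\E P_l+\eps^4)}{B\,2^{k(l)}} .
\]
Now write $E_j$ as the error at its root plus the increments along $\pth(j)$. Then
\begin{align}
\sum_{j<J}\E\norm{E_j}^2
&\overset{1)}{\le}CJ\eps^2+2\Lambda\sum_{l<J,\ l\text{ non-root}}2^{k(l)}\,\E\norm{E_l-E_{\pi(l)}}^2\nonumber\\
&\overset{2)}{\le}CJ\eps^2+\frac{C}{C_1\Lambda}\,\mathcal P,\label{eq:errors}
\end{align}
where 1) uses Cauchy--Schwarz and Lemma~\ref{lem:tree}(c), and 2) uses $B\ge C_1d\Lambda^4$.

Every point $\bar z^t$ of epoch $j$ is within $2\rho\eps$ of $z_j$. The same holds for the segment from $(x_{j+1},y_j)$ to $z_{j+1}$. At all these points, \eqref{eq:lip} and \eqref{eq:bias} give
\begin{equation}\label{eq:close}
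\|\nabla_y\Psi_j(z)-\hG_j\|\le\norm{E_j}+9\eps .
\end{equation}
Consequently,
\begin{align}
\Psi_j(z_{j+1})-\Psi_j(x_{j+1},y_j)
&\overset{1)}{\le}-\rho\eps\|\hG_j\|+\rho\eps(\norm{E_j}+9\eps)\nonumber\\
&\overset{2)}{\le}-h\sum_{t\in\text{epoch }j}\norm{\gamma_t^y}+2\rho\eps(\norm{E_j}+9\eps)\nonumber\\
&\overset{3)}{\le}-h\sum_{t\in\text{epoch }j}\norm{\gamma_t^y}+19\rho\eps^2+\rho\norm{E_j}^2,\label{eq:clientdescent}
\end{align}
where 1) integrates \eqref{eq:close} along the step \eqref{eq:client}, 2) uses \eqref{eq:close} at each $\bar z^t$ together with $hH=\rho\eps$, and 3) uses $2\eps\norm{E_j}\le\eps^2+\norm{E_j}^2$.

\subsection{Bound the Server Update}

Let $\E_t$ denote expectation given $s_t$ and all randomness used in earlier updates, including the probes for the current $\hG_j$. The two probes of round $t$ and the coin $\chi_t$ are independent of this information. This remains true when a client has prepared its embedding in advance, because that embedding enters no earlier update and the delays are oblivious.

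Since $H\ge\tau$, each client block of $\tilde y^t$ comes from $y_j$ or $y_{j-1}$. Hence $\norm{\tilde y^t-y_j}\le\rho\eps$. By Lemma~\ref{lem:gauss}(d) in the variable $v$, the mean of the ordinary term in \eqref{eq:g} is within $\eps$ of $\nabla_xF(\bar z^t)$.

In the correction, $\omega$ depends on the sample only through its group, and the sample is uniform within that group. By Lemma~\ref{lem:weight}, the correction therefore has mean $\gamma_t^x-\nabla_xF(\bar z^t)$. Writing $\omega_t=\omega(\bar z^t;A_j)$, we conclude that
\begin{equation}\label{eq:gmoments}
\norm{\E_tg_t-\gamma_t^x}\le\eps,\qquad \E_t\norm{g_t}^2\le2+\frac2p\,\E_t\omega_t^2 .
\end{equation}

\emph{The variance of the correction.}
If $K=0$, then $\omega_t=0$. Suppose $K\ge1$, so that $2^K\le p/(C_1\Lambda^2\eps^2)$ and, in particular, $\eps^2\le p$. We have $|r_{\bar z^t}-r_{z_j}|\le\eps$, and the function $s\mapsto\min\{1,|s|\}$ is subadditive. Lemma~\ref{lem:tree}(c) and \eqref{eq:phi} give
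\[
|\omega_t|\le\eps+\sum_{l\in\pth(j)}\min\{1,|r_{z_l}-r_{z_{\pi(l)}}|\},
\qquad
\E_t\omega_t^2\le2\eps^2+6\Lambda\sum_{l\in\pth(j)}P_l .
\]
Each $l$ lies on at most $2^K$ paths. Summing over all $JH$ rounds, we obtain
\begin{equation}\label{eq:omegasum}
\frac{2h\eps}{p}\sum_t\E\omega_t^2
\le\frac{2\rho\eps^2}{p}\bigl(2J\eps^2+6\Lambda2^K\mathcal P\bigr)
\le4J\rho\eps^2+\frac{12\rho}{C_1\Lambda}\,\mathcal P .
\end{equation}
The final bound also holds when $K=0$.

\emph{The descent in one phase.}
In this paragraph, sums run over the $NH$ rounds of one phase. For every $q$ with $\norm q\le h$, the update \eqref{eq:server} and the nonexpansiveness of projection give
\[
\norm{q_{t+1}-q}^2\le\norm{q_t-q}^2-2h\eps\ip{g_t}{q_t-q}+h^2\eps^2\norm{g_t}^2 .
\]
The increment is zero at the start of the phase. We sum these inequalities and choose $q$ of norm $h$ opposite to $\sum g_t$, which yields
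\begin{equation}\label{eq:ogd}
\sum\ip{g_t}{q_t}\le-h\norm{\sum g_t}+\frac h{2\eps}+\frac{h\eps}2\sum\norm{g_t}^2 .
\end{equation}
The vectors $g_t-\E_tg_t$ are martingale differences, and $q_t$ is determined before round $t$. By \eqref{eq:gmoments},
\begin{align*}
\E\norm{\sum g_t}&\ge\E\norm{\sum\gamma_t^x}-NH\eps-\Bigl(\sum\E\norm{g_t}^2\Bigr)^{1/2},\\
\E\sum\ip{\gamma_t^x}{q_t}&\le\E\sum\ip{g_t}{q_t}+NHh\eps .
\end{align*}
Combining these bounds with \eqref{eq:ogd} gives
\begin{align}
\E\sum\ip{\gamma_t^x}{q_t}
&\overset{1)}{\le}-h\,\E\norm{\sum\gamma_t^x}+\frac h\eps+2NHh\eps+h\eps\sum\E\norm{g_t}^2\nonumber\\
&\overset{2)}{\le}-h\,\E\norm{\sum\gamma_t^x}+12N\rho\eps^2+\frac{2h\eps}p\sum\E\omega_t^2,\label{eq:serverdescent}
\end{align}
where 1) uses $\sqrt X\le1/(2\eps)+\eps X/2$, and 2) uses \eqref{eq:gmoments} and \eqref{eq:rel}.

The left side is the expected change in the objective caused by the server. Indeed, $\Psi_j$ is Lipschitz and differentiable and $s_t$ is uniform, so
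\begin{equation}\label{eq:ftc}
\E\bigl[\Psi_j(x^{t+1},y_j)-\Psi_j(x^t,y_j)\bigr]=\E\ip{\gamma_t^x}{q_t}.
\end{equation}

\subsection{Use the Lyapunov Function to Absorb the Variance}

We take $\Psi_j(z_j)$ as the Lyapunov function. Since $\E\norm{U^\pm}\le\rho\sqrt{1+2d}\le1/4$, we have $\Psi_0(z_0)=F(z_0)\le f(z_0)+1/4$. Every $\Psi_j$ is at least $\inf f$. Lemma~\ref{lem:tree}(b) therefore gives
\begin{align}
\E\sum_{j<J}\bigl[\Psi_j(z_{j+1})-\Psi_j(z_j)\bigr]
&=\E\Psi_{J-1}(z_J)-\Psi_0(z_0)+\E\sum_{j=1}^{J-1}\bigl[\Psi_{j-1}(z_j)-\Psi_j(z_j)\bigr]\nonumber\\
&\ge-R+\frac\rho\Lambda\,\mathcal P .\label{eq:lower}
\end{align}

We now bound the same sum from above. Let $\bar\gamma_s$ be the average of $\gamma_t$ over phase $s$. Within that phase,
\[
h\norm{\sum\gamma_t^x}+h\sum\norm{\gamma_t^y}\ge hNH\norm{\bar\gamma_s}=N\rho\eps\norm{\bar\gamma_s}.
\]
Add \eqref{eq:clientdescent} over the epochs and \eqref{eq:serverdescent} over the phases, using \eqref{eq:ftc}. Then substitute \eqref{eq:errors} and \eqref{eq:omegasum}. The result is
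\begin{equation}\label{eq:upper}
\E\sum_{j<J}\bigl[\Psi_j(z_{j+1})-\Psi_j(z_j)\bigr]
\le-N\rho\eps\sum_{s=1}^S\E\norm{\bar\gamma_s}+CJ\rho\eps^2+\frac{C}{C_1}\cdot\frac\rho\Lambda\,\mathcal P .
\end{equation}
Fix $C_1$ to be at least the constant $C$ in \eqref{eq:upper}. The term in $\mathcal P$ is then absorbed by the one in \eqref{eq:lower}. Dividing by $SN\rho\eps=J\rho\eps$ and using \eqref{eq:rel} and $S\ge R/\eps$, we get
\begin{equation}\label{eq:avg}
\frac1S\sum_{s=1}^S\E\norm{\bar\gamma_s}\le\frac{R}{SN\rho\eps}+C\eps\le(8+C)\eps .
\end{equation}

\subsection{Bound the Stationarity Measure}

Fix a realization of the iterates, and a phase $s$ with starting point $z^\circ$. During the phase, each of $x$ and $y$ moves by at most $N\rho\eps\le1/4$. So every $\bar z^t$ of the phase is within $1/2$ of $z^\circ$.

For a fresh probe, let $\mathcal G$ be the event that $\norm{U^+}\le1/2$ and $\norm{U^-}\le1/2$. Each of these norms has mean at most $1/4$ and is $\sqrt2\rho$-Lipschitz in $(\xi,u,v)$. Lemma~\ref{lem:gauss}(b) gives
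\[
\PP(\mathcal G^c)\le2\exp\bigl(-1/(64\rho^2)\bigr)=2\exp(-d\Lambda)\le2\eps,
\]
and in particular $\PP(\mathcal G)>0$.

The event $\mathcal G$ is independent of $I$ and invariant under $u\mapsto-u$, while $\omega$ is odd in $u$ and bounded by $1$. Hence, for every group $I$ and every round $t$ of the phase, the function $(1+\omega(\bar z^t;A_j))\mathbf 1_{\mathcal G}/\PP(\mathcal G)$ is a probability density for the Gaussian variables. On $\mathcal G$, the point $\bar z^t+U^+$ is within distance $1$ of $z^\circ$. Since $\partial_1f_I(z^\circ)$ is compact and convex,
\[
g_{I,t}:=\frac1{\PP(\mathcal G)}\,\E\bigl[(1+\omega(\bar z^t;A_j))\mathbf 1_{\mathcal G}\,\nabla f_I(\bar z^t+U^+)\bigm|I\bigr]\in\partial_1f_I(z^\circ).
\]
Let $g_I$ be the average of $g_{I,t}$ over the phase. It lies in the same set, so $\gamma'=\E_Ig_I$ satisfies $\Stat_1(z^\circ)\le\norm{\gamma'}\le1$.

The weight $1+\omega$ has total mass $\PP(\mathcal G^c)$ on $\mathcal G^c$. Thus \eqref{eq:weight} gives $\norm{\bar\gamma_s-\PP(\mathcal G)\gamma'}\le\PP(\mathcal G^c)$, and so
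\[
\Stat_1(z^\circ)\le\norm{\bar\gamma_s}+2\,\PP(\mathcal G^c)\le\norm{\bar\gamma_s}+4\eps .
\]
Together with \eqref{eq:avg}, this proves $\E\,\Stat_1(\hat z)\le C\eps$.

\subsection{Count the Evaluations}

Since $S\le2R/\eps$ and $H\le\tau+1+\rho/\eps$,
\[
J\le\frac{R}{2\rho\eps^2}=\frac{4R\sqrt{d\Lambda}}{\eps^2},
\qquad
T=JH\le\frac R{2\eps^3}+\frac{4R(\tau+1)\sqrt{d\Lambda}}{\eps^2}.
\]
The remaining evaluations are of three kinds.

\emph{Corrections.} A correction needs the feedback at $K+1$ points and one gradient, which is at most $2b\Lambda+1\le3b\Lambda$ evaluations. The expected total is at most $3b\Lambda pT=3\kappa T$.

\emph{Non-root estimates.} One probe needs four group losses for $r_{z_j}$ and $r_{z_{\pi(j)}}$, and six for each anchor. This is at most $6b\Lambda$ evaluations. For each $k<K$, at most $J/2^k$ epochs have $k(j)=k$, and each of them uses $B2^k$ probes. The total is at most $6b\Lambda\cdot KBJ\le Cbd\Lambda^6J$.

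\emph{Root estimates.} There are at most $J/2^K+1$ roots, and each costs at most $4d/\eps^2$. By \eqref{eq:par2}, $2^K\ge p/(2C_1\Lambda^2\eps^2)$, including when $K=0$. The total is at most $Cbd\Lambda^3J/\kappa+4d/\eps^2$.

With the bound on $J$, the last two totals sum to at most $CRbd^{3/2}\Lambda^7/(\kappa\eps^2)$. This gives the stated bound on $Q$. Undoing the rescaling proves Theorem~\ref{thm:main}. \hfill$\blacksquare$

\end{document}
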